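# The cumulative cost of restarts in the conjugate gradient and Jacobi–Davidson methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi–Davidson method restarts its inner conjugate gradient (CG) solver at every outer step, and the classical analysis charges a factor of about 2 in the error for each restart. We determine when these losses accumulate, assuming exact arithmetic. For positive definite linear systems, we characterize the restart schedules under which CG keeps the Chebyshev bound of the unrestarted method up to a constant factor. For nondecreasing cycle lengths, this happens exactly when the cumulated iteration counts $N_j$ grow at least by a fixed ratio larger than one.

We then treat the Jacobi–Davidson method, without subspace acceleration, for the simple smallest eigenvalue of a Hermitian positive definite pencil. The same bound holds for sufficiently good starting vectors, independently of the matrix size, if in addition $N_{j+1}\le\tau N_j+\tau_0$ with $\tau<3$. The condition from the linear case remains necessary, and 3 cannot be replaced by a larger number.

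**Key words.** eigenvalue, Jacobi–Davidson, conjugate gradients, restarting, Chebyshev bound

**AMS subject classifications.** 65F10, 65F15, 30C10

## 1. Introduction

This paper concerns the total number of inner iterations needed to compute the smallest eigenpair of a Hermitian positive definite pencil $A-\lambda B$ by the Jacobi–Davidson (JD) method [9], with preconditioned conjugate gradients (CG) as inner solver.

Let $\theta$ be the current Rayleigh quotient and $\beta=(\theta-\lambda_1)/(\lambda_2-\theta)\in[0,1)$. Notay [7] proved the sharp result that one outer step multiplies $\sqrt\beta$ by at most $(\beta+\gamma)/(1+\beta\gamma)$, where $\gamma$ is the relative energy error of the inner solve. After $k$ inner iterations, $\gamma\le2\rho^k/(1+\rho^{2k})$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the condition number. He concluded that the overhead with respect to a linear system is mainly due to the restarts of the inner solver; see also [6, 10].

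The CG bound is attained for a single cycle, so an analysis that proceeds step by step loses a factor close to 2 at each restart. For the cycle lengths $2,4,8,\dots$ used in [7], this gives a bound of order $N\rho^N$ after $N$ inner iterations. Even for tripling, the fastest growth that cubic convergence can follow, it gives $N^{\log_32}\rho^N$. We ask whether these losses really accumulate: *for which restart schedules is the error bounded by a constant times $\rho^N$?*

We first answer this for linear systems. Looking back from a restart, count over how many dyadic scales the ages of the earlier restarts are spread. The total loss is bounded if and only if this count, the *depth*, is bounded (Theorems 3.5 and 3.6). In particular, infinitely many restarts at doubling intervals cost only an absolute constant. The reason is that a long cycle recovers a fixed fraction of the logarithm of the loss accumulated before it (Theorem 3.3).

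We next prove the same bound for JD without subspace acceleration, started close enough to the eigenvector, when the depth is finite and the iteration counts grow with ratio less than 3 (Theorem 4.1). Finite depth is again necessary, and ratios larger than 3 fail. The ratio 3 itself is left open.

Estimates for one outer step of preconditioned inner-outer eigensolvers go back at least to [4, Chapter 4]. Restarted CG has mostly been studied with a fixed cycle length [2, 3]. Geometric restart schedules are common in convex optimization [8], where they are analyzed up to a constant factor in the *number of iterations* rather than in the error. The closest precedent seems to be the indefinitely continuable Chebyshev iteration [5], which exploits the divisibility of $T_{3k}$ by $T_k$. There the factors are designed to fit together, whereas a CG cycle knows nothing of the other cycles. Our lower bound is related to a problem of Erdős, solved by Wagner [12] and Beck [1], on the uniform norms of partial products with zeros on the unit circle. Here we need $L^2$ norms along a prescribed subsequence of degrees.

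Section 2 recalls the standard analysis in a convenient form. Restarted CG is treated in section 3 and the JD method in section 4.

**Notation.** $\mathbb D$ is the open unit disc, $\mathbb T$ is its boundary, and $s(z)=(1-|z|)/(1+|z|)$. The Poisson kernel is $P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$, and $P[\sigma](z)=\int P_z\,d\sigma$. A measure on $\mathbb T$ is *even* if it is invariant under conjugation. $T_k$ and $U_k$ are the Chebyshev polynomials. A *schedule* is a sequence of integers $0=N_0<N_1<\cdots$, and its cycle $j$ has length $k_j=N_{j+1}-N_j$. Arithmetic is exact throughout.

## 2. Convergence of standard CG

Let $H$ be the (preconditioned) system matrix. It is self-adjoint for the energy inner product $\langle\cdot,\cdot\rangle$, whose norm we write $\|\cdot\|$. Let its spectrum lie in $[a,b]$ with $0<a<b$, and put

$$\kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s_*=s(\rho)=\frac1{\sqrt\kappa}.$$

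A cycle of $k$ iterations replaces the error $\mathbf e$ by $p(H)\mathbf e$, where $p$ minimizes $\|p(H)\mathbf e\|$ among the polynomials of degree at most $k$ with $p(0)=1$. This polynomial has $k$ zeros in $[a,b]$. If the iteration terminates early, we choose a minimizer with this property.

The function $\lambda(z)=\frac{a+b}2-\frac{b-a}4(z+z^{-1})$ maps $\mathbb T$ onto $[a,b]$ and $\rho$ to $0$, and $\lambda P_\rho$ is constant on $\mathbb T$. The *spectral measure* of $\mathbf e$ is the even measure $\nu$ such that $\int f(\lambda(\zeta))\,d\nu=\langle\mathbf e,f(H)\mathbf e\rangle$ for all $f$. The minimality of $p$ means that

$$\int \lambda\,p(\lambda)\,g(\lambda)\,d\nu=0\qquad\text{whenever }\deg g<k. \tag{2.1}$$

We associate with the cycle the polynomial $Q(z)=(z/\rho)^kp(\lambda(z))$. It has degree $2k$, its zeros lie on $\mathbb T$, and $Q(\rho)=1$. The spectral measure of $\rho^{-k}p(H)\mathbf e$ is $|Q|^2\nu$. With

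$$W^2=\nu(\mathbb T),\qquad W_+^2=\int|Q|^2d\nu,$$

the classical bound reads

$$\frac{W_+}{W}\le\frac2{1+\rho^{2k}}=1+\tanh(2k\operatorname{artanh}s_*)\le\min(2,\,1+2ks_*). \tag{2.2}$$

**A model problem.** Let $[a,b]=[1,\kappa]$ and $d\omega=P_\rho\,|d\zeta|/2\pi$. Given an index $J$, take the Gauss rule with $N_J+1$ nodes for the image of $\omega$ under $\lambda$. Let $H$ be diagonal with these nodes as entries, and let the squared energy components of $\mathbf e$ be the weights. Then $\|\mathbf e\|=1$. For any polynomial $g$ of degree at most $N\le N_J$ with $g(0)=1$, subharmonicity gives Szegő's lower bound [11]

$$\rho^{-2N}\|g(H)\mathbf e\|^2=\int\bigl|(\zeta/\rho)^Ng(\lambda(\zeta))\bigr|^2d\omega\ge1. \tag{2.3}$$

Thus no Krylov method has a general bound better than $\rho^N$.

## 3. Convergence of restarted CG

After some cycles, the spectral measure contains the squared modulus of a polynomial without zeros in $\mathbb D$. We show that the next cycle profits from the arcs on which this polynomial is small. The first lemma locates such arcs.

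**Lemma 3.1.** *Let $D$ be a polynomial of degree at most $n$, $n\ge1$, without zeros in $\mathbb D$. Let $z=r\zeta_0$ with $0\le r<1$ and $\zeta_0\in\mathbb T$, and let $s=s(z)$. Then $|D|\le(1+s)^n|D(z)|$ on some closed arc of length $4\arctan s$ containing $\zeta_0$.*

*Proof.* Assume $\zeta_0=1$, and write $D(\zeta)=D(0)\prod_{l=1}^n(1-w_l\zeta)$ with $|w_l|\le1$. By the inequality of arithmetic and geometric means, $|D/D(r)|^2\le\ell^n$ on $\mathbb T$, where

$$\ell(\zeta)=\frac1n\sum_l\frac{1+|w_l|^2-2\operatorname{Re}(w_l\zeta)}{|1-w_lr|^2}$$

is an affine function on the plane. Since $|1-w|/|1-wr|\le2/(1+r)=1+s$ for $|w|\le1$, one has $\ell(1)\le(1+s)^2$.

Let $\eta=2\arctan s$, so that $\cos\eta=2r/(1+r^2)$. From $(1-r^2)(1-|w|^2)\ge0$ we get

$$1+|w|^2-2\cos\eta\operatorname{Re}w\le\frac2{1+r^2}|1-wr|^2,$$

whence $\ell(\cos\eta)\le2/(1+r^2)\le(1+s)^2$. The set $\{\ell\le(1+s)^2\}$ is a half-plane or the whole plane, and it contains the points $1$ and $\cos\eta$. It therefore meets $\mathbb T$ in an arc of length at least $2\eta$ that contains $1$. $\square$

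The second lemma records properties of the classical Chebyshev polynomial adapted to an arc.

**Lemma 3.2.** *Let $I$ be a closed arc of length $4\arctan s$, $0<s\le1$, and let $M\ge1$. There is a polynomial $G$ of degree $M$, with all zeros on $\mathbb T$, such that $|G|\le1$ on $\mathbb T\setminus I$, $|G|\le e^{Ms}$ on $I$, and*

$$|G(z)|\ge\tfrac12(1-|z|^M)\,e^{M\psi}$$

*holds*

*(a) with $\psi=s/4$, if $s(z)=s$ and $z=|z|\zeta_0$ for some $\zeta_0\in I$;*

*(b) with $\psi=cs^2$, if $|z|$ lies in a compact subset of $(0,1)$, where $c>0$ depends only on that subset.*

*Proof.* Let $I$ be centered at $1$, let $\eta=2\arctan s$, and set

$$G(e^{iw})=e^{iMw/2}\,T_M(\xi),\qquad \xi=\frac{\cos(w/2)}{\cos(\eta/2)}.$$

This is a polynomial of degree $M$ with $M$ zeros on $\mathbb T\setminus I$. The upper bounds follow from $1/\cos(\eta/2)=\cosh(\operatorname{arsinh}s)$.

For $z=e^{iw}$ with $w=t+iy$, $y>0$, write $\xi=\cosh(g+i\varphi)$ with $g\ge0$. Put $Y=\cosh y$ and $\delta=Y\cos\eta-\cos t$. Then

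$$\cosh2g=|\xi|^2+|\xi^2-1|=Y+\frac{\sqrt{\delta^2+(Y^2-1)\sin^2\eta}-\delta}{1+\cos\eta}. \tag{3.1}$$

Hence $2g\ge y$, and

$$|G(z)|\ge e^{-My/2}\sinh Mg\ge\tfrac12(1-|z|^M)\,e^{M(g-y/2)}.$$

Since $\sin\eta\ge s$ and $|\delta|\le Y+1$, (3.1) gives (b).

In case (a), $\cos\eta=1/Y$ and $\delta\le1-1/Y$. The right-hand side of (3.1) is a decreasing function of $\delta$. Thus, with $x=1/(Y+1)\le1/2$,

$$\cosh2g\ge Y+(Y-1)\bigl(\sqrt{1+x^2}-x\bigr).$$

On the other hand, $s=\tanh(y/2)$, $\sinh(s/2)\le0.522\,s$, and $\cosh(s/2)\le1+0.128\,s^2$. Hence

$$\cosh(y+s/2)\le Y+(Y-1)(0.65-0.128x).$$

The difference $\sqrt{1+x^2}-x-(0.65-0.128x)$ decreases on $[0,1/2]$ and is positive at $1/2$. So $2g\ge y+s/2$. For $z=0$ one has $s=1$ and $|G(0)|=2^{M/2-1}$, which also agrees with (a). $\square$

We now state the estimate on which our upper bounds rest.

**Theorem 3.3.** *In the setting of section 2, suppose that $\nu=|D|^2\mu$, where $\mu$ is a finite positive measure and $D$ is a polynomial of degree at most $n$, $n\ge1$, without zeros in $\mathbb D$. Let $V^2=|D(\rho)|^2\mu(\mathbb T)$. Then*

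$$W_+\le6\max\left\{W^{1-\alpha}V^{\alpha},\ e^{-ks_*/4}\,W\right\},\qquad\alpha=\frac k{4(k+n)}. \tag{3.2}$$

*Proof.* Assume $W_+>0$. By (2.1), the real even measure $\sigma=p(\lambda)\nu/P_\rho$ has Fourier coefficients $\hat\sigma(l)=0$ for $|l|<k$. Define

$$F(z)=\sum_{l\ge0}\hat\sigma(k+l)z^l,$$

which is essentially a function of the second kind [11]. Define also the positive harmonic functions

$$h_+=P[p(\lambda)^2\nu/P_\rho],\qquad h=P[\nu/P_\rho],\qquad h_-=P[\mu/P_\rho],$$

and let $R=|F|/\sqrt{h_+}$. By (2.1) again, $2\rho^kF(\rho)=\int p\,d\nu=\int p^2d\nu=h_+(\rho)$. Therefore

$$R(\rho)=W_+/2,\qquad h(\rho)=W^2,\qquad |D(\rho)|^2h_-(\rho)=V^2. \tag{3.3}$$

For $0\le m\le2k$, the Poisson integral of $\zeta^{m-k}\sigma$ is $z^mF(z)+\bar z^{\,2k-m}\overline{F(z)}$. Let $G$ have degree $M\le k$ and all its zeros on $\mathbb T$, so that $|G(1/\bar z)|=|z|^{-M}|G(z)|$. Taking the Poisson integral of $\zeta^{-k}G\sigma$ and using the Cauchy–Schwarz inequality, we obtain

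$$R(z)\,|G(z)|\,(1-|z|^{2k-M})\le P\bigl[|G|^2\nu/P_\rho\bigr](z)^{1/2}. \tag{3.4}$$

The choice $G=1$ gives

$$R\le\frac{\sqrt h}{1-|z|^{2k}}. \tag{3.5}$$

For a given $z$, take instead the arc of Lemma 3.1 and the polynomial of Lemma 3.2 with $M=k$. With $s=s(z)$, one has $|G|^2\nu\le\nu+e^{2(k+n)s}|D(z)|^2\mu$. Hence, with $t=|D|^2h_-/h$,

$$R\le\frac{2e^{-ks/4}}{(1-|z|^k)^2}\left(1+e^{2(k+n)s}\,t\right)^{1/2}\sqrt h. \tag{3.6}$$

If $ks_*\le2$, then (3.2) follows from (2.2). Otherwise $\rho$ is interior to the closed disc $\Delta=\{ks(z)\ge2\}$, on which $|z|^k\le e^{-4}$. The inequality $e^{2(k+n)s}t\le1$ is equivalent to $t^{\alpha/2}\le e^{-ks/4}$. Since $2\sqrt2/(1-e^{-4})^2<3$, (3.6) yields

$$R\le3e^{-ks/4}\sqrt h\qquad\text{at the points of }\Delta\text{ where }t^{\alpha/2}\le e^{-ks/4}. \tag{3.7}$$

If $\rho$ is such a point, (3.3) completes the proof.

If not, $\rho$ belongs to the open set $\Omega$ of interior points of $\Delta$ where $t^{\alpha/2}>e^{-ks/4}$. At a boundary point of $\Omega$, either $t^{\alpha/2}=e^{-ks/4}$, or $ks=2$ and $t^{\alpha/2}\ge e^{-1/2}$. By (3.7) in the first case and (3.5) in the second,

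$$R\le3\,t^{\alpha/2}\sqrt h\qquad\text{on }\partial\Omega.$$

Now

$$\log\frac R{t^{\alpha/2}\sqrt h}=\log|F|-\frac12\log h_+-\frac{1-\alpha}2\log h-\frac\alpha2\log h_--\alpha\log|D|$$

is subharmonic in $\mathbb D$, because the logarithm of a positive harmonic function is superharmonic. The inequality therefore holds at $\rho$, where it reads $W_+\le6W^{1-\alpha}V^\alpha$. $\square$

**The depth of a schedule.** A *chain of length $h$* consists of indices $i_h<\dots<i_1<J$ such that

$$N_J-N_{i_{m+1}}\ge2\,(N_J-N_{i_m}),\qquad m=1,\dots,h-1.$$

The *depth* of a schedule, or of a block $[i,j]$ of consecutive indices, is the supremum of the lengths of its chains. A block with a single index has depth 0.

A block $[i,j]$, $i<j$, of depth at most $d$ satisfies

$$N_j-N_i<2^{d+1}k,\qquad k=\max_{i\le m<j}k_m. \tag{3.8}$$

Indeed, let $t_1=k_{j-1}$, and let $t_{m+1}$ be the smallest of the ages $N_j-N_l$, $l\ge i$, that is at least $2t_m$. Then $t_{m+1}<2t_m+k$, so $t_m\le(2^m-1)k$. The construction stops at some $m\le d$, and then $N_j-N_i<2t_m$.

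If $N_{j+1}\le Lk_j$ for all $j$, the depth is at most $1+\log_2L$. By (3.8), a schedule with nondecreasing cycle lengths therefore has finite depth if and only if $\inf_{j\ge1}N_{j+1}/N_j>1$. The lengths $2,4,8,\dots$ give depth 1, whereas lengths such as $(j+1)^{10}$ or $\lceil e^{\sqrt j}\rceil$ give infinite depth.

Define $\Phi_0=0$ and $\Phi_d=2^{d+6}(\Phi_{d-1}+3)$.

**Lemma 3.4.** *Let $[i,j]$ have depth at most $d$. Let the real numbers $w_i,\dots,w_j$ satisfy, for $i\le l\le m<j$,*

$$w_{m+1}\le w_m+3k_ms_*, \tag{3.9}$$

$$w_{m+1}\le3+\max\{(1-\alpha)w_m+\alpha w_l,\ w_m-k_ms_*/5\},\qquad\alpha=\frac{k_m}{8(N_{m+1}-N_l)}. \tag{3.10}$$

*Then $w_j\le w_i+\Phi_d$.*

*Proof.* We use induction on $d$ and, for fixed $d$, on $j-i$. Assume $j>i$, $N_i=0$, and $w_i=0$.

Let $i'$ be the last index with $N_{i'}\le N_j/2$. By (3.8) applied to $[i',j]$, there is a cycle $m<j$ with $k_m>2^{-d-2}N_j$ and $N_{m+1}>N_j/2$. Any chain in $[m+1,j]$ can be lengthened by adding the index $i$, so this block has depth at most $d-1$. The induction hypotheses give

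$$w_j\le w_{m+1}+\Phi_{d-1},\qquad w_m\le\Phi_d.$$

Let $\Psi=\Phi_{d-1}+3$. If $k_ms_*\ge5\Psi$, then (3.10) with $l=i$ gives

$$w_j\le\Psi+\max\{(1-2^{-d-5})\Phi_d,\ \Phi_d-\Psi\}\le\Phi_d.$$

Otherwise, (3.9) gives $w_j\le3s_*N_j\le15\cdot2^{d+2}\Psi\le\Phi_d$. $\square$

**Theorem 3.5.** *Let $\mathbf e_j$ be the error after $j$ cycles of restarted CG. If the schedule has depth at most $d$, then*

$$\|\mathbf e_j\|\le\Gamma\rho^{N_j}\|\mathbf e_0\|\qquad\text{for all }j, \tag{3.11}$$

*with $\Gamma=e^{\Phi_d}$. If $N_{j+1}\le Lk_j$ for all $j$, one may take $\Gamma=6^{8L}$.*

*Proof.* Let $\|\mathbf e_0\|=1$, and consider only indices with $\mathbf e_j\ne0$. Let $\nu_j$ be the spectral measure of $\rho^{-N_j}\mathbf e_j$ and $W_j^2=\nu_j(\mathbb T)$. Then $\nu_m=|Q_l\cdots Q_{m-1}|^2\nu_l$, where $Q_j$ is the polynomial of cycle $j$.

Theorem 3.3 thus applies to cycle $m$ with $V=W_l$ and $n=2(N_m-N_l)+k_m$. Together with (2.2), it shows that $w_j=\log W_j$ satisfies (3.9) and (3.10). Lemma 3.4 gives the first assertion.

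For the second, take $l=0$, so that $V=1$ and $\alpha\ge1/(8L)$. If $k_ms_*\ge4\log6$, then (3.2) shows that $W_m\le6^{8L}$ implies $W_{m+1}\le6^{8L}$. Otherwise, (2.2) gives $W_{m+1}\le e^{2s_*N_{m+1}}\le6^{8L}$. $\square$

**Necessity of finite depth.** The converse holds for each fixed condition number.

**Theorem 3.6.** *For every $\kappa>1$ there is $c>0$ with the following property. If the schedule has a chain $i_h<\dots<i_1<J$, then restarted CG applied to the model problem of section 2 satisfies*

$$\max_{j\le J}\ \rho^{-N_j}\|\mathbf e_j\|\ge c\,h^c\,\|\mathbf e_0\|.$$

*Hence (3.11) holds with a single $\Gamma$ for all systems with spectrum in $[1,\kappa]$ if and only if the depth is finite.*

*Proof.* Here $C$ and $c$ denote positive constants depending only on $\kappa$. Let $W\ge1$ be the maximum in the statement, and let $\Lambda=1+\log W$. For $j\le J$, the polynomial $D_j=Q_0\cdots Q_{j-1}$ satisfies $\int|D_j|^2d\omega\le W^2$ and $\int\log|D_j|\,d\omega=0$. Hence

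$$\int\bigl|\log|D_j|\bigr|\,d\omega\le\int\log(1+|D_j|^2)\,d\omega\le2\Lambda.$$

Let $f=D_J=\sum f_lz^l$. We show that each element of the chain forces the coefficients of $f$ to have some mass in a corresponding range of degrees.

Fix $m$, and write $f=gS$ with $g=D_{i_m}$. The polynomial $S$ has $n=2(N_J-N_{i_m})$ zeros $\zeta_l$, all on $\mathbb T$. Let $U$ be the harmonic extension of $|\log|f||+|\log|g||$ from $\mathbb T$ to $\mathbb D$. Then $U(0)\le C\Lambda$, and

$$|\log|f||\le U,\qquad|\log|S||\le U,\qquad\bigl|\nabla\log|S|\bigr|\le\frac{2U}{1-|z|}.$$

Put $y=C_1\Lambda/n$, where $C_1$ is a large constant. We assume $y\le1/2$, which excludes at most $C\Lambda$ values of $m$. Let $r_0=1-y$. The set $E=\{\zeta\in\mathbb T:U(r_0\zeta)\le2U(0)\}$ covers at least half of $\mathbb T$.

We claim that each $\zeta\in E$ lies within distance $y$ of a zero of $S$. Consider

$$\phi(z)=\sum_lP_z(\zeta_l)=n-2|z|\,\partial_{|z|}\log|S(z)|.$$

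By Harnack's inequality, $|\phi-n|\le C\Lambda/y\le n/3$ at both $(1-y/16)\zeta$ and $(1-y)\zeta$, once $C_1$ is large enough. The ratio of the first value of $\phi$ to the second is thus at least $1/2$. If no zero were within distance $y$, then for $t\le y$ the quantity

$$|(1-t)\zeta-\zeta_l|^2=t^2+(1-t)|\zeta-\zeta_l|^2$$

would lie between $\frac12|\zeta-\zeta_l|^2$ and $2|\zeta-\zeta_l|^2$. Then $\phi((1-t)\zeta)$ would lie between $3t/4$ and $4t$ times $\sum_l|\zeta-\zeta_l|^{-2}$, and the ratio would be at most $1/3$. This proves the claim.

Let $Z$ be a maximal $y$-separated set of zeros of $S$ lying within distance $y$ of $E$. By the claim, $Z$ has at least $c/y$ elements. By Harnack's inequality, $U(r_0\zeta)\le C\Lambda$ on $Z$. Consequently,

$$y\sum_{\zeta\in Z}|f(r_0\zeta)|^2\ge e^{-C\Lambda}. \tag{3.12}$$

Let $r=1-\varepsilon y$ with $0<\varepsilon<1$. Each function $|t\zeta-\zeta_l|^2/t$ decreases for $0<t\le1$, and each $\zeta\in Z$ is itself a zero of $S$. Hence

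$$|S(r\zeta)|\le\varepsilon\,(r/r_0)^{n/2}|S(r_0\zeta)|\le\varepsilon e^{C\Lambda},\qquad\zeta\in Z.$$

The discs of radius $\varepsilon y/4$ around the points $r\zeta$, $\zeta\in Z$, are disjoint. The mean value inequality therefore gives, for any polynomial $v=\sum v_lz^l$,

$$y\sum_{\zeta\in Z}|v(r\zeta)|^2\le\frac{16}\varepsilon\sum_l|v_l|^2e^{-\varepsilon ly}. \tag{3.13}$$

Taking $v=g$, we find $y\sum_Z|f(r\zeta)|^2\le\varepsilon e^{C\Lambda}$.

Choose $\varepsilon=e^{-C_2\Lambda}$, with $C_2$ so large that this is at most a quarter of the lower bound in (3.12). Apply (3.13) to $v(z)=f(z)-f(r_0z/r)$, for which $|v_l|\le|f_l|\min(1,ly)$. With the triangle inequality, this gives

$$\sum_l|f_l|^2\min(1,ly)^2e^{-\varepsilon ly}\ge e^{-C\Lambda}.$$

Finally, sum over $m$. The successive values of $y$ decrease by a factor of at least 2. So, for each $l$, the weights of $|f_l|^2$ add up to at most $C(1+\log(1/\varepsilon))\le C\Lambda$. Since $\sum|f_l|^2\le CW^2$, we obtain $(h-C\Lambda)e^{-C\Lambda}\le C\Lambda W^2$, whence $h\le e^{C\Lambda}=(eW)^C$. $\square$

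## 4. Convergence of the JD method

Let $A$, $B$, and the preconditioner $K$ be Hermitian positive definite. Let $\lambda_1<\lambda_2$ be the two smallest eigenvalues of $A-\lambda B$, with $\lambda_1$ simple, and let $A\mathbf v=\lambda_1B\mathbf v$, $(\mathbf v,B\mathbf v)=1$. Inner products are linear in their second argument.

Given $\mathbf u_j$ with Rayleigh quotient $\theta_j$, let $\Pi$ be the $B$-orthogonal projector onto $(B\mathbf u_j)^\perp$. We perform $k_j$ CG iterations, with zero initial guess and preconditioner $\Pi^*K\Pi$, on the correction equation

$$\Pi^*(A-\theta_jB)\Pi\,\mathbf t=-(A-\theta_jB)\mathbf u_j,\qquad\mathbf t\perp B\mathbf u_j, \tag{4.1}$$

and set $\mathbf u_{j+1}=\mathbf u_j+\mathbf t$, up to scaling. This is the method analyzed in [7, section 4].

Put $\beta_j=(\theta_j-\lambda_1)/(\lambda_2-\theta_j)$. If $0\le\beta_j<1$, then (4.1) is positive definite and $0\le\beta_{j+1}\le\beta_j$ [7, Lemma 3.1 and Theorem 3.2].

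Our benchmark is CG on the linear system one would solve if $\lambda_1$ were known. Accordingly, let $[a,b]$, $0<a<b$, contain the values of $(\mathbf x,(A-\lambda_1B)\mathbf x)/(\mathbf x,K\mathbf x)$ on $X=(B\mathbf v)^\perp$. Define $\kappa$, $\rho$, $s_*$ as in section 2. One may always take $\kappa=\kappa(K^{-1}A)\,\lambda_2/(\lambda_2-\lambda_1)$, where $\kappa(K^{-1}A)$ is the ratio of the extreme eigenvalues of $K^{-1}A$.

**Theorem 4.1.** *(i) Let the schedule have depth at most $d$, and let $N_{j+1}\le\tau N_j+\tau_0$ for all $j$, with $1\le\tau<3$. There is $\beta_*\in(0,1)$, depending only on $d$, $\tau$, $\tau_0$, $\kappa$, $\kappa(K^{-1}A)$, and $\lambda_2/\lambda_1$, such that $0\le\beta_0\le\beta_*$ implies*

$$\sqrt{\beta_j}\le\Gamma\rho^{N_j}\sqrt{\beta_0}\qquad\text{for all }j, \tag{4.2}$$

*with $\Gamma=2e^{2\Phi_d}$.*

*(ii) Conversely, let a schedule and $\kappa>1$ be given. Suppose that, for some $\Gamma$ and $\beta_*\in(0,1)$, (4.2) holds whenever $0\le\beta_0\le\beta_*$, for all problems with $B=K=I$, $\lambda_1=1$, $\lambda_2=2$, and largest eigenvalue $\kappa+1$. Then the depth is finite and $\sup_j(N_{j+1}-3N_j)<\infty$.*

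The outer steps are small perturbations of CG cycles. However, a product of cycle polynomials can be far smaller than these perturbations on part of the spectrum, so Theorem 3.5 does not carry over by continuity. We show that whenever this happens, a subsequent cycle wipes out the whole accumulated loss.

*Proof of (i).* Here $C$ and $c$ depend only on the parameters listed in the statement. Scale the matrices so that $\lambda_1=1$ and $K\le A\le\kappa(K^{-1}A)K$. On $X$, let $\langle\mathbf x,\mathbf y\rangle=(\mathbf x,(A-\lambda_1B)\mathbf y)$, with norm $\|\cdot\|$. Up to such constants, this norm is equivalent to the $A$- and $K$-norms and dominates the $B$-norm.

*Step 1: reduction to perturbed CG cycles.* Normalize $\mathbf u_j=\mathbf v+\mathbf e_j$ with $\mathbf e_j\in X$, and let $\epsilon_j=\|\mathbf e_j\|$. Then $\theta_j-\lambda_1=\epsilon_j^2/(1+\|\mathbf e_j\|_B^2)$. Thus $\epsilon_j$ is small when $\beta_*$ is, and

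$$(\lambda_2-\lambda_1)\beta_j=\epsilon_j^2\bigl(1+O(\epsilon_j^2)\bigr).$$

The map $S_j\mathbf x=\mathbf x-(\mathbf e_j,B\mathbf x)\mathbf v$ takes $X$ onto $(B\mathbf u_j)^\perp$. With $\mathbf t=S_j\mathbf x$, equation (4.1) becomes $\langle\mathbf y,\mathbf x\rangle_j=-\langle\mathbf y,\mathbf e_j\rangle$ for all $\mathbf y\in X$, where

$$\langle\mathbf y,\mathbf x\rangle_j=\langle\mathbf y,\mathbf x\rangle-(\theta_j-\lambda_1)(S_j\mathbf y,BS_j\mathbf x). \tag{4.3}$$

Its solution is $-\tilde{\mathbf e}_j$, with $\tilde{\mathbf e}_j=\mathbf e_j+O(\epsilon_j^3)$.

The preconditioner becomes the form $(S_j\mathbf y,KS_j\mathbf x)$, a relative $O(\epsilon_j)$ perturbation of $(\mathbf y,K\mathbf x)$. The preconditioned operator $H_j$ is therefore within $O(\epsilon_j)$ of a fixed operator on $X$, and its spectrum lies in

$$[a_j,b_j]=\bigl[a/(1+C\epsilon_j),\ b(1+C\epsilon_j)\bigr].$$

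We apply section 2 to cycle $j$ with this interval, obtaining $\rho_j$, $p_j$, and $Q_j$. Note that $0\le\rho_j-\rho\le C\epsilon_j$. The computed correction is $\mathbf x=p_j(H_j)\tilde{\mathbf e}_j-\tilde{\mathbf e}_j$, whence

$$\mathbf e_{j+1}=\frac{\mathbf e_j+\mathbf x}{1-(\mathbf e_j,B\mathbf x)},\qquad\tilde{\mathbf e}_{j+1}=p_j(H_j)\tilde{\mathbf e}_j+O(\epsilon_j^3). \tag{4.4}$$

Assume $\epsilon_0>0$, and let $\mathbf z_j=\rho^{-N_j}\tilde{\mathbf e}_j/\langle\tilde{\mathbf e}_0,\tilde{\mathbf e}_0\rangle_0^{1/2}$. Let $\nu_j$ be its spectral measure with respect to $H_j$, $\langle\cdot,\cdot\rangle_j$, and $[a_j,b_j]$. Put

$$W_j^2=\nu_j(\mathbb T),\qquad w_j=\log\max(W_j,1).$$

It suffices to prove that $w_j\le2\Phi_d$ for all $j$. Suppose that $J$ is the first index where this fails, and let $i_0<J$ be the last index before $J$ with $w_{i_0}=0$. It exists because $w_0=0$.

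*Step 2: size of the perturbations.* For $j<J$ one has $\epsilon_j\le C\epsilon_0\rho^{N_j}$. The measure $|Q_j|^2\nu_j$ is the spectral measure of $\rho_j^{-k_j}p_j(H_j)\mathbf z_j$. This vector has norm at most $C$. By (4.4), it differs from $\mathbf z_{j+1}$ by at most

$$C\bigl((\rho_j/\rho)^{k_j}-1\bigr)+C\epsilon_0^2\rho^{3N_j-N_{j+1}}.$$

Because $N_j\ge(N_{j+1}-\tau_0)/\tau$ and $\tau<3$, this quantity and $\epsilon_j$ are both at most $C\epsilon_0e^{-2cN_{j+1}}$.

The Fourier coefficients of $\nu_j$ are $\langle\mathbf z_j,T_{|l|}(Z_j)\mathbf z_j\rangle_j$, where $Z_j=(a_j+b_j-2H_j)/(b_j-a_j)$. Each $Z_j$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle_j$, and $\|Z_{j+1}-Z_j\|\le C\epsilon_j$. The three-term recurrence gives

$$T_l(Z')-T_l(Z)=U_{l-1}(Z')(Z'-Z)+2\sum_{m=1}^{l-1}U_{l-1-m}(Z')(Z'-Z)T_m(Z),$$

so that $\|T_l(Z_{j+1})-T_l(Z_j)\|\le Cl^2\epsilon_j$. The $l$th Fourier coefficients of $\nu_{j+1}$ and $|Q_j|^2\nu_j$ thus differ by at most $C(1+l^2)\epsilon_0e^{-2cN_{j+1}}$.

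Let $n_j=2N_j+n_*$ and $\delta_j=e^{-cn_{j+1}}$. The integer $n_*$ will be taken large, and $\beta_*$ is then taken small in terms of $n_*$. Since $\sum(1+l^2)|\hat f(l)|\le C\|f\|_{C^3}$, we obtain, for $j<J$ and $f\in C^3(\mathbb T)$,

$$\left|\int f\,d\nu_{j+1}-\int f\,|Q_j|^2d\nu_j\right|\le\delta_j\|f\|_{C^3},\qquad\rho_j-\rho\le\delta_j. \tag{4.5}$$

*Step 3: regular products.* We move the zeros of $Q_j$ slightly off the circle. For $j<J$, let

$$r_j=1-n_{j+1}^{-3},\qquad\widetilde Q_j(z)=Q_j(r_jz)/Q_j(r_j\rho).$$

Since $Q_j(\rho_j)=1$, we have on $\mathbb T$

$$|Q_j|\le\Bigl(\frac2{1+r_j}\Bigr)^{2k_j}|Q_j(r_j\rho)|\,|\widetilde Q_j|\le(1+Cn_{j+1}^{-2})\,|\widetilde Q_j|. \tag{4.6}$$

For $i\le j\le J$, put

$$D_{ij}=\widetilde Q_i\cdots\widetilde Q_{j-1},\qquad V_{ij}^2=\int|D_{ij}|^{-2}d\nu_j.$$

Then $D_{ij}(\rho)=1$ and $V_{ii}=W_i$. Let $s_j=n_j^{-1/8}$. We call a pair $(i,j)$ with $i<j$ *regular* if $|D_{ij}(z)|\ge e^{-2n_js_j}$ whenever $s(z)=s_j$.

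Consider a regular pair, and drop the indices from $D_{ij}$, $n_j$, $s_j$. The harmonic function $\log|D|+2ns$ is nonnegative for $|z|\le1-2s$ and equals $2ns$ at $\rho$. By Harnack's inequality, it is at most $Cn\sqrt s$ on $|z|=1-\sqrt s$, and its gradient is at most $Cn$ there.

Write $D(z)=D(0)\prod_{l=1}^n(1-\xi_lz)$ with $|\xi_l|\le1-n^{-3}$. The function

$$\phi(z)=n-2|z|\,\partial_{|z|}\log|D(z)|=\sum_l\operatorname{Re}\frac{1+\xi_lz}{1-\xi_lz}$$

is positive and harmonic for $|z|<1+n^{-3}$, and it is at most $Cn$ on $|z|=1-\sqrt s$. Harnack's inequality gives

$$\phi(z)\le\frac{Cn\sqrt s}{1+n^{-3}-|z|}\qquad\text{for }1-\sqrt s\le|z|\le1.$$

Integrating along radii, we find $\log|D|\ge-Cn^{15/16}\log n$ on $\mathbb T$.

The $m$th derivative of $\log|D|$ along $\mathbb T$ is $O(n^{1+3m})$. Hence $f=|D|^{-2}$ satisfies $\|f\|_{C^3}\le Cn^{12}\exp(Cn^{15/16}\log n)$, which is negligible against $\delta_{j-1}^{-1}=e^{cn}$. By (4.5) and (4.6),

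$$V_{ij}^2\le(1+Cn_j^{-2})V_{i,j-1}^2+n_j^{-2}.$$

Since $\sum_{j\ge1}n_j^{-2}\le1/n_*$, it follows that

$$V_{ij}\le2e^{w_i}\qquad\text{if }(i,l)\text{ is regular for }i<l\le j. \tag{4.7}$$

In that case, and if $j<J$, apply Theorem 3.3 to cycle $j$ with $D=D_{ij}$, $\mu=|D_{ij}|^{-2}\nu_j$, and degree bound $2(N_j-N_i)+k_j$. One has $V=|D_{ij}(\rho_j)|V_{ij}\le3e^{w_i}$, $\alpha\le1/8$, and $\frac45s_*\le s(\rho_j)\le s_*$. Using (4.5) with $f=1$, we get

$$W_{j+1}\le8\max\left\{e^{(1-\alpha)w_j+\alpha w_i},\ e^{w_j-k_js_*/5}\right\},$$

which implies (3.10). Likewise, (2.2) and (4.5) give (3.9) for all cycles before $J$. Lemma 3.4 now shows, for $i\le j\le J$, that

$$w_j\le w_i+\Phi_d\qquad\text{if all pairs }(l,l')\text{ with }i\le l<l'<j\text{ are regular.} \tag{4.8}$$

*Step 4: irregular products.* Since $w_J>w_{i_0}+\Phi_d$, there is an irregular pair $(i,j)$ with $i_0\le i<j<J$. Choose one with $j$ minimal, and write $n=n_j$, $s=s_j$. By (4.7) and (4.8), $w_j\le\Phi_d$ and $V_{i,j-1}\le C$. Lemma 3.1 provides an arc $I$ of length $4\arctan s$ on which $|D_{ij}|\le e^{-ns}$. With (4.6), this gives

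$$\int_I|Q_{j-1}|^2d\nu_{j-1}\le2\int_I|D_{ij}|^2|D_{i,j-1}|^{-2}d\nu_{j-1}\le Ce^{-2n^{7/8}}. \tag{4.9}$$

Let $M=\lceil\sqrt n\,\rceil$, and let $m\ge j$ be the first index with $k_m\ge M$. By (3.8), it exists and $N_m-N_j\le2^{d+1}M$. For $j\le l<l'\le\min(m,J)$, the polynomial $D_{ll'}$ thus has degree at most $C\sqrt n$. On $s(z)=s_{l'}$ it satisfies

$$|D_{ll'}(z)|\ge\bigl((1-|z|)/2\bigr)^{C\sqrt n}\ge e^{-C\sqrt n\log n},$$

so $(l,l')$ is regular. If $J\le m$, (4.8) would give $w_J\le w_j+\Phi_d\le2\Phi_d$. Hence $m<J$, and $W_m\le C$.

Let $G$ be the polynomial of Lemma 3.2 for $I$ and $M$. The functions

$$f_l=(|G|^2-1)\,|Q_l\cdots Q_{m-1}|^2,\qquad j\le l\le m,$$

are trigonometric polynomials of degree at most $C\sqrt n$. They are bounded by $e^{C\sqrt n}$ and are nonpositive outside $I$. Apply (4.5) successively to $f_m,\dots,f_j$. The errors add up to at most $e^{C\sqrt n-cn}$. With (4.9), this yields

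$$\int(|G|^2-1)\,d\nu_m\le\int f_j\,|Q_{j-1}|^2d\nu_{j-1}+1\le2.$$

Thus $\int|G|^2d\nu_m\le C$.

Now use (3.4) for cycle $m$ at $z=\rho_m$, together with (3.3) and Lemma 3.2(b). We obtain

$$\int|Q_m|^2d\nu_m\le Ce^{-cMs^2}\le Ce^{-cn^{1/4}}.$$

By (4.5), $W_{m+1}<1$ when $n_*$ is large. So $w_{m+1}=0$ with $i_0<m+1\le J$, which contradicts the choice of $i_0$ or of $J$. $\square$

*Proof of (ii).* Fix $J$, and take $H$ and $\mathbf e$ from the model problem. Append to $H$ the diagonal entries $1$ and $\kappa$, and to $\mathbf e$ two zero components. Let $A=\operatorname{diag}(1,I+H)$ and $\mathbf u_0=\mathbf v+\epsilon_0\mathbf e$.

For restarted CG on $(H,\mathbf e)$, the error entering cycle $j<J$ involves at least $N_J+1-N_j>k_j$ distinct eigenvalues. The polynomial of that cycle therefore depends continuously on the data. By (4.4) and induction, $\mathbf e_j/\epsilon_0$ tends to the $j$th restarted CG error as $\epsilon_0\to0$, for $j\le J$. Thus (4.2) implies (3.11) for the model problem and $j\le J$. Since $J$ is arbitrary, Theorem 3.6 shows that the depth is finite.

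Now fix a small $\epsilon_0$, independent of $J$. Since $K=B=I$, the vector $\mathbf u_J$ is obtained by applying to $\mathbf u_0$ a polynomial in $A$ of degree at most $N_J$. Hence (2.3) gives $\epsilon_J\ge\epsilon_0\rho^{N_J}$.

The correction $\mathbf x$ computed in cycle $J$ satisfies the Galerkin condition $\langle\mathbf x,\mathbf x\rangle_J=-\langle\mathbf x,\mathbf e_J\rangle$. By (4.3),

$$\langle\mathbf x,\mathbf e_J+\mathbf x\rangle=(\theta_J-\lambda_1)\|S_J\mathbf x\|_B^2\ge(\theta_J-\lambda_1)\|\mathbf x\|^2/\kappa.$$

If $\|\mathbf x\|\ge\epsilon_J/2$, this gives $\|\mathbf e_J+\mathbf x\|\ge c\epsilon_J^3$. Otherwise, $\|\mathbf e_J+\mathbf x\|\ge\epsilon_J/2$. In both cases, (4.4) and (4.2) yield

$$c\,\epsilon_0^3\rho^{3N_J}\le\epsilon_{J+1}\le C\Gamma\epsilon_0\rho^{N_{J+1}},$$

with $c$ and $C$ depending only on $\kappa$. Hence $N_{J+1}-3N_J$ is bounded above independently of $J$. $\square$

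**Comparison with the step-by-step bound.** Theorem 4.1 covers the lengths $2,4,8,\dots$, for which $d=1$ and $N_{j+1}=2N_j+2$. If the last cycle is interrupted, (2.2) and (4.4) show that (3.11) and (4.2) still hold, with $3\Gamma$ in place of $\Gamma$ and with the actual number of inner iterations in place of $N_j$.

Under the assumptions of part (i), the error is therefore reduced by a factor $\varepsilon$ within

$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\sqrt\kappa)$$

inner iterations, where the implied constant depends only on $d$. By (2.3), the first term cannot be improved by any Krylov method. Multiplying the sharp one-step bounds gives instead an excess of order $\sqrt\kappa\,\log\log(1/\varepsilon)$.

Our constants are far too large to improve on the product of one-step bounds for the few outer steps needed in double precision. What the results establish is which schedules have a bounded total loss. We have not determined the best constant for doubling, nor whether (4.2) holds for $N_{j+1}=3N_j+\tau_0$.

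## References

[1] J. Beck, *The modulus of polynomials with zeros on the unit circle: A problem of Erdős*, Ann. of Math. (2), 134 (1991), pp. 609–651.

[2] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

[3] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[4] A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, USSR Academy of Sciences, Moscow, 1986; English translation, arXiv:2612.00465, 2026.

[5] V. I. Lebedev and S. A. Finogenov, *Utilization of ordered Chebyshev parameters in iterative methods*, USSR Comput. Math. Math. Phys., 16 (1976), no. 4, pp. 70–83.

[6] Y. Notay, *Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem*, Numer. Linear Algebra Appl., 9 (2002), pp. 21–44.

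[7] Y. Notay, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[8] V. Roulet and A. d'Aspremont, *Sharpness, restart, and acceleration*, SIAM J. Optim., 30 (2020), pp. 262–289.

[9] G. L. G. Sleijpen and H. A. van der Vorst, *A Jacobi–Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 401–425.

[10] A. Stathopoulos, *Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: Seeking one eigenvalue*, SIAM J. Sci. Comput., 29 (2007), pp. 481–514.

[11] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, Providence, RI, 1975.

[12] G. Wagner, *On a problem of Erdős in Diophantine approximation*, Bull. London Math. Soc., 12 (1980), pp. 81–88.
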